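# A short proof of the analytical solutions of optimal portfolio rebalancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2019) characterized the optimal portfolio of a one-period rebalancing problem with proportional transaction costs and no position limits. His two theorems treat a common pairwise correlation below one, and a one-factor model with positive idiosyncratic risks. We prove both, with and without cash, by one elementary argument. Exchanging a small amount of one asset for another produces the shadow price of the budget, and one row of the covariance matrix then gives each asset's weight and trading condition. The proof uses no matrix inverse, multiplier theorem, subdifferential calculus or duality. The exchange also gives the no-trade region of a fully invested portfolio.

**Keywords:** Portfolio rebalancing; Transaction costs; Exchange argument; No-trade region

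**JEL Classification:** G11, C61

## 1. Introduction

An investor whose holdings have drifted from a target must decide which assets to buy, which to sell and which to leave alone. Each trade has a cost, and each remaining deviation contributes to tracking error. When returns are correlated these decisions are linked, because an overweight in one asset can hedge an underweight in another. When there is no cash they are linked again, because each purchase must be financed by a sale.

Liu (2019) showed that, in two standard covariance models, both links pass through just two numbers: a constant $C$ and a shadow price $\lambda_0$. These results are his Theorems 4.1 and 5.1. He introduces $n$ auxiliary variables and up to $2n+1$ multipliers, applies the Karush–Kuhn–Tucker (KKT) conditions, inverts the covariance matrix of the traded assets, and substitutes the result into the equations of the untraded assets. The last two steps are carried out separately for each model.

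Shorter arguments exist for related problems. The idea that one cut-off number summarizes these covariance models goes back to Elton, Gruber and Padberg (1976). It reappears in recent work on long-only portfolios without costs (Kercheval and Sowunmi 2026, Ovalle et al. 2026). Becker and Fadili (2012) and Becker, Fadili and Ochs (2019) reduce a convex problem with a diagonal plus or minus low-rank quadratic term to a diagonal one, using Fenchel–Rockafellar and Toland duality. A budget constraint would remain in the diagonal problem, where it can be treated with a further multiplier (Li, Lin and Toh 2025).

The closest arguments we know are those of Kakushadze (2015, Section 3.2) and Karimi and Vavasis (2017, Section 4.1). Both give the factor exposure a name and then solve the optimality conditions one coordinate at a time. The first uses perturbations in a factor model with linear costs, and the second uses subgradients for an identity minus rank-one matrix. Neither has the constraint that the weights sum to one. We borrow their substitution, and when cash is available our calculation is essentially theirs.

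What is left to simplify? To obtain Liu's theorems in full from these calculations, one must still produce $\lambda_0$ for a constrained problem that is not differentiable. The standard routes are to enlarge the problem and apply the KKT theorem, or to invoke the subdifferential sum rule and a multiplier theorem. Neither is needed: $\lambda_0$ can be taken to be the largest of $n$ explicit numbers. The device is the classical exchange behind Gibbs' lemma in resource allocation (see Patriksson 2008). A similar comparison of a maximum with a minimum is the optimality test of Keerthi et al. (2001) for support vector machines.

*Our contributions.* Our first contribution is a complete proof of Liu's two theorems consisting of one exchange and one identity. It covers both models, either sign of the correlation, all signs of the betas, and both cash regimes at once. Beyond algebra, it uses only the fact that a continuous function attains its minimum on a compact set. The theorems are Liu's and the two ingredients are known. What we add is their combination, which removes the optimization theory from the proof.

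Our second contribution is a by-product. For any covariance matrix, the exchange describes the no-trade region without cash, and shows that it can be larger than stated in Liu (2019).

Section 2 sets up the problem and gives the whole argument in Sections 2.1 and 2.2. Sections 3, 4 and 5 specialize it to uncorrelated assets, a common correlation and one factor. Section 6 concludes. The appendix contains the substitutions for the last two models and some supplements.

## 2. An exchange approach to portfolio rebalancing

There are $n\ge2$ risky assets. We keep Liu's notation.

| Symbol | Meaning |
|---|---|
| $x_T,\ x_C$ | target and current weights, with entries $x_{T,i},\ x_{C,i}$ |
| $tc_i>0$ | proportional cost of trading asset $i$ |
| $V$ | covariance matrix (symmetric, positive semidefinite) |
| $k>0$ | tolerance for tracking error |

The investor minimizes

$$f(x)=\frac1{2k}(x-x_T)^{\mathrm T}V(x-x_T)+\sum_i tc_i\,|x_i-x_{C,i}|. \tag{1}$$

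When cash is available, every $x\in\mathbb R^n$ is feasible. When it is not, $x$ must satisfy $\sum_i x_i=1$, as $x_C$ and $x_T$ do. An optimal portfolio exists because the feasible set is closed, $f$ is continuous, and $f(x)\ge\sum_i tc_i|x_i-x_{C,i}|$. We call $i$ a *buy*, *no-trade* or *sell* asset according as $x_i>x_{C,i}$, $x_i=x_{C,i}$ or $x_i<x_{C,i}$.

### 2.1. A clearing price

Given a feasible $x$, let $g=V(x-x_T)/k$ be the gradient of the first term of (1), and put

$$(bid_i,\ ask_i)=\begin{cases}(g_i+tc_i,\ g_i+tc_i)&\text{for buy assets,}\\(g_i-tc_i,\ g_i+tc_i)&\text{for no-trade assets,}\\(g_i-tc_i,\ g_i-tc_i)&\text{for sell assets.}\end{cases} \tag{2}$$

For small $\varepsilon>0$, raising $x_i$ by $\varepsilon$ changes $f$ by $\varepsilon\,ask_i+O(\varepsilon^2)$, and lowering it by $\varepsilon$ changes $f$ by $-\varepsilon\,bid_i+O(\varepsilon^2)$. A *clearing price* for $x$ is a number $\lambda_0$, required to be zero when cash is available, such that

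$$bid_i\le\lambda_0\le ask_i\qquad\text{for all } i. \tag{3}$$

**Lemma 2.1.** *Every optimal portfolio has a clearing price.*

*Proof.* With cash, each weight can be raised or lowered alone, so optimality gives $bid_i\le0\le ask_i$. Without cash, move $\varepsilon$ from asset $j$ to another asset $i$. This is feasible and changes $f$ by $\varepsilon(ask_i-bid_j)+O(\varepsilon^2)$, so $bid_j\le ask_i$. The same inequality holds for $i=j$ by (2). Take $\lambda_0=\max_j bid_j$. ∎

### 2.2. A band for each asset

Suppose that, for some real number $s$ and some vector $b$,

$$V=\operatorname{diag}(d_1,\dots,d_n)+s\,bb^{\mathrm T},\qquad d_i>0. \tag{4}$$

**Theorem 2.2.** *Assume (4). Let $x$ be optimal, let $\lambda_0$ be any clearing price for $x$, and put*

$$C=-s\,b^{\mathrm T}(x-x_T), \tag{5}$$

$$L_i=x_{T,i}+\frac{Cb_i+k(\lambda_0-tc_i)}{d_i},\qquad U_i=x_{T,i}+\frac{Cb_i+k(\lambda_0+tc_i)}{d_i}. \tag{6}$$

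*Then*

$$x_i=\begin{cases}L_i&\text{if } x_{C,i}<L_i,\\ x_{C,i}&\text{if } L_i\le x_{C,i}\le U_i,\\ U_i&\text{if } x_{C,i}>U_i,\end{cases} \tag{7}$$

*and the three cases are exactly the buy, no-trade and sell assets.*

*Proof.* Row $i$ of (4) gives $kg_i=d_i(x_i-x_{T,i})-Cb_i$. By (6), this is the identity

$$g_i+tc_i-\lambda_0=\frac{d_i}{k}(x_i-L_i),\qquad g_i-tc_i-\lambda_0=\frac{d_i}{k}(x_i-U_i). \tag{8}$$

Condition (3) therefore reads

- $x_{C,i}<x_i=L_i$ for a buy asset;
- $L_i\le x_i=x_{C,i}\le U_i$ for a no-trade asset;
- $x_{C,i}>x_i=U_i$ for a sell asset.

Since $L_i<U_i$, these three conditions on $x_{C,i}$ exclude one another, so each is sufficient as well as necessary. ∎

This completes the argument. Liu's theorems are (7) for particular choices of $d$, $b$ and $s$.

### 2.3. Equation of the no-trade region

The following converse is not needed for Liu's theorems. It is proved in the appendix.

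**Proposition 2.3.** *(a) A feasible portfolio that has a clearing price is optimal. If $V$ is positive definite, it is the only optimal portfolio.*

*(b) Assume (4). Given any numbers $C$ and $\lambda_0$, with $\lambda_0=0$ when cash is available, define $x$ by (6) and (7). If $x$ is feasible and satisfies (5), then it is optimal.*

By part (b), a search over $(C,\lambda_0)$ can stop at the first consistent pair, without comparing objective values.

Now apply Lemma 2.1 and part (a) at $x=x_C$, where $g=V(x_C-x_T)/k$. Not trading is optimal if and only if

$$\begin{cases}|g_i|\le tc_i\ \text{ for all } i&\text{with cash,}\\ |g_i-g_j|\le tc_i+tc_j\ \text{ for all } i,j&\text{without cash.}\end{cases} \tag{9}$$

The first line is Liu's parallelogram (see also Mei, DeMiguel and Nogales 2016). A footnote to his Section 2.1 describes the region without cash as the intersection of that parallelogram with the budget hyperplane. That set can be too small.

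For example, take two uncorrelated assets with volatility 20%, costs 0.1% and 0.3%, $k=0.5$, $x_T=(50\%,50\%)$ and $x_C=(52\%,48\%)$. Then $g=(0.16\%,-0.16\%)$, so the first line of (9) fails and the second holds. His Theorems 4.1 and 5.1 do not depend on the footnote.

## 3. Uncorrelated assets

Let the assets be uncorrelated, with variances $\sigma_i^2>0$. Take $s=0$ and $d_i=\sigma_i^2$ in Theorem 2.2, so that $C=0$. Then

$$\begin{aligned}
i\text{ is a buy asset}&\iff \frac{\sigma_i^2}{k}(x_{C,i}-x_{T,i})+tc_i<\lambda_0,&&\text{and then } x_i=x_{T,i}+\frac{k(\lambda_0-tc_i)}{\sigma_i^2};\\
i\text{ is a sell asset}&\iff \frac{\sigma_i^2}{k}(x_{C,i}-x_{T,i})-tc_i>\lambda_0,&&\text{and then } x_i=x_{T,i}+\frac{k(\lambda_0+tc_i)}{\sigma_i^2}.
\end{aligned} \tag{10}$$

All other assets are untraded. These are Liu's equations (18), (19), (21), (22) and (25).

## 4. Same pairwise correlation

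Let the volatilities be $\sigma_i>0$, and let every pair of assets have correlation $\rho$, where $-1/(n-1)\le\rho<1$. The lower bound holds for any such covariance matrix, and the upper bound is needed for the formulas to be defined.

**Theorem 4.1 (Liu 2019).** *In this model, let $x$ be optimal and let $\lambda_0$ be a clearing price for $x$. Put*

$$C=-\frac{\rho}{1-\rho}\sum_j\sigma_j(x_j-x_{T,j}).$$

*Then*

$$x_i=\begin{cases}x_{T,i}+C/\sigma_i+k(\lambda_0-tc_i)/((1-\rho)\sigma_i^2)&\text{for buy assets,}\\ x_{C,i}&\text{for no-trade assets,}\\ x_{T,i}+C/\sigma_i+k(\lambda_0+tc_i)/((1-\rho)\sigma_i^2)&\text{for sell assets.}\end{cases} \tag{11}$$

*Define the critical numbers*

$$P_i=(x_{C,i}-x_{T,i})\sigma_i-\frac{k(\lambda_0-tc_i)}{(1-\rho)\sigma_i},\qquad Q_i=(x_{C,i}-x_{T,i})\sigma_i-\frac{k(\lambda_0+tc_i)}{(1-\rho)\sigma_i}. \tag{12}$$

*Asset $i$ is a buy asset if and only if $C>P_i$, a no-trade asset if and only if $Q_i\le C\le P_i$, and a sell asset if and only if $C<Q_i$. If $\rho=0$, then $C=0$ and these statements reduce to (10). When cash is available, $\lambda_0=0$.*

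As an illustration, Liu's Table 5 gives optimal weights for $\rho=0.5$. They have $\sum_j\sigma_j(x_j-x_{T,j})=0.54\%$, so $C=-0.54\%$, the value found by the search in his Table 4. The band of asset 1 has upper end $U_1=3.2\%$. This is why it is sold from 5% to 3.2% although its target is 10%.

## 5. The one-factor covariance matrix model

Let $V=\operatorname{diag}(\sigma_{\varepsilon,1}^2,\dots,\sigma_{\varepsilon,n}^2)+\sigma_M^2\beta\beta^{\mathrm T}$, where $\sigma_M$ is the factor volatility, $\beta$ is the vector of betas, and each idiosyncratic risk $\sigma_{\varepsilon,i}$ is positive.

**Theorem 5.1 (Liu 2019).** *In this model, let $x$ be optimal and let $\lambda_0$ be a clearing price for $x$. Put*

$$C=-\sigma_M^2\sum_j\beta_j(x_j-x_{T,j}).$$

*Then*

$$x_i=\begin{cases}x_{T,i}+C\beta_i/\sigma_{\varepsilon,i}^2+k(\lambda_0-tc_i)/\sigma_{\varepsilon,i}^2&\text{for buy assets,}\\ x_{C,i}&\text{for no-trade assets,}\\ x_{T,i}+C\beta_i/\sigma_{\varepsilon,i}^2+k(\lambda_0+tc_i)/\sigma_{\varepsilon,i}^2&\text{for sell assets.}\end{cases} \tag{13}$$

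*For $\beta_i\ne0$, define*

$$P_i=\frac{(x_{C,i}-x_{T,i})\sigma_{\varepsilon,i}^2-k(\lambda_0-tc_i)}{\beta_i},\qquad Q_i=\frac{(x_{C,i}-x_{T,i})\sigma_{\varepsilon,i}^2-k(\lambda_0+tc_i)}{\beta_i}. \tag{14}$$

*The following conditions are necessary and sufficient.*

| | Buy | No-trade | Sell |
|---|---|---|---|
| $\beta_i>0$ | $C>P_i$ | $Q_i\le C\le P_i$ | $C<Q_i$ |
| $\beta_i<0$ | $C<P_i$ | $P_i\le C\le Q_i$ | $C>Q_i$ |

*If $\beta_i=0$, asset $i$ obeys (10). When cash is available, $\lambda_0=0$.*

The constant $C$ is thus minus the factor variance times the active beta of the optimal portfolio. A positive active beta lowers the band of every asset with positive beta and raises the band of every asset with negative beta. The weights in Liu's Table 7 have active beta 0.0169, and $\sigma_M=15\%$. Hence $C\approx-0.04\%$, in agreement with his Table 8.

## 6. Concluding remarks

Liu's analytical solutions follow from two observations. At an optimum no bid exceeds any ask, so one price separates them. In his covariance models, the other weights affect an asset's bid and ask only through $C$. Defining $C$ from the optimal portfolio, instead of solving for it, makes the matrix inverses unnecessary.

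The proof also applies to several factors. If $V=\operatorname{diag}(d_1,\dots,d_n)+F\Omega F^{\mathrm T}$ with $d_i>0$, take the vector $C=-\Omega F^{\mathrm T}(x-x_T)$ and replace $Cb_i$ by $(FC)_i$ in Theorem 2.2 and its proof. This is Kakushadze's (2015) reduction with the budget constraint included. Fixed transaction costs need a different method, since the cost of a small exchange is then no longer small.

## References

Becker, S. and Fadili, M.J., A quasi-Newton proximal splitting method. *Adv. Neural Inf. Process. Syst.*, 2012, **25**. arXiv:1206.1156.

Becker, S., Fadili, J. and Ochs, P., On quasi-Newton forward–backward splitting: Proximal calculus and convergence. *SIAM J. Optim.*, 2019, **29**(4), 2445–2481.

Elton, E.J., Gruber, M.J. and Padberg, M.W., Simple criteria for optimal portfolio selection. *J. Finance*, 1976, **31**(5), 1341–1357.

Kakushadze, Z., Combining alpha streams with costs. *J. Risk*, 2015, **17**(3), 57–78. Section numbers refer to arXiv:1405.4716.

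Karimi, S. and Vavasis, S., IMRO: A proximal quasi-Newton method for solving $\ell_1$-regularized least squares problems. *SIAM J. Optim.*, 2017, **27**(2), 583–615. Section numbers refer to arXiv:1401.4220.

Keerthi, S.S., Shevade, S.K., Bhattacharyya, C. and Murthy, K.R.K., Improvements to Platt's SMO algorithm for SVM classifier design. *Neural Comput.*, 2001, **13**(3), 637–649.

Kercheval, A. and Sowunmi, O., 2026. The long-only minimum variance portfolio in a one-factor market: Theory and asymptotics. arXiv:2604.09986.

Li, X., Lin, M. and Toh, K.-C., 2025. On the B-subdifferential of proximal operators of affine-constrained $\ell_1$ regularizer. arXiv:2510.06642.

Liu, D., Analytical solutions of optimal portfolio rebalancing. *Quant. Finance*, 2019, **19**(4), 683–697.

Mei, X., DeMiguel, V. and Nogales, F.J., Multiperiod portfolio optimization with multiple risky assets and general transaction costs. *J. Bank. Finance*, 2016, **69**, 108–120.

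Ovalle, D., Laird, C.D., Grossmann, I.E. and Peña, J., 2026. Fragility of minimum-variance portfolios. arXiv:2607.18624.

Patriksson, M., A survey on the continuous nonlinear resource allocation problem. *Eur. J. Oper. Res.*, 2008, **185**(1), 1–46.

## Technical appendix

**Proof of Theorem 4.1.** Equation (4) holds with $d_i=(1-\rho)\sigma_i^2$, $b_i=(1-\rho)\sigma_i$ and $s=\rho/(1-\rho)^2$. Then (5) is the stated $C$, and Theorem 2.2 gives (11). The conditions follow from

$$L_i-x_{C,i}=\frac{C-P_i}{\sigma_i},\qquad U_i-x_{C,i}=\frac{C-Q_i}{\sigma_i}.$$

For $\rho=0$ we have $s=0$ and $d_i=\sigma_i^2$, as in Section 3. ∎

**Proof of Theorem 5.1.** Equation (4) holds with $d_i=\sigma_{\varepsilon,i}^2$, $b=\beta$ and $s=\sigma_M^2$. Then (5) is the stated $C$, and Theorem 2.2 gives (13). For $\beta_i\neq0$ the conditions follow from

$$L_i-x_{C,i}=\frac{\beta_i(C-P_i)}{\sigma_{\varepsilon,i}^2},\qquad U_i-x_{C,i}=\frac{\beta_i(C-Q_i)}{\sigma_{\varepsilon,i}^2}.$$

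For $\beta_i=0$ we have $Cb_i=0$ and $d_i=\sigma_i^2$, so the band is that of Section 3. ∎

The remaining items are supplements and are not used above.

**Proof of Proposition 2.3.** (a) Put $u_i=\lambda_0-g_i$. By (2) and (3), $|u_i|\le tc_i$ and $u_i(x_i-x_{C,i})=tc_i|x_i-x_{C,i}|$. For any feasible $z$, therefore,

$$tc_i|z_i-x_{C,i}|-tc_i|x_i-x_{C,i}|\ge u_i(z_i-x_i).$$

Summing over $i$ and expanding the quadratic term of (1) gives

$$f(z)-f(x)\ge\frac1{2k}(z-x)^{\mathrm T}V(z-x)+\lambda_0\sum_i(z_i-x_i).$$

The last term vanishes in both cash regimes, and both claims follow.

(b) Identity (8) uses only (4), (5) and (6). Together with (7) it gives (3), so part (a) applies. ∎

**Agreement with Liu's constants.** Liu takes $\lambda_0$ to be a KKT multiplier of the budget constraint. His equations (5) and (6) determine the other multipliers as

$$\lambda_i=\tfrac12(tc_i+\lambda_0-g_i),\qquad \bar\lambda_i=\tfrac12(tc_i-\lambda_0+g_i).$$

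His equations (7)–(9) require these to be non-negative, with $\bar\lambda_i=0$ for buy assets and $\lambda_i=0$ for sell assets. That is exactly our condition (3). The clearing prices are thus his multipliers, and the theorems hold for every one of them.

To recover his expression for $C$, let $B$, $N$ and $S$ be the sets of buy, no-trade and sell assets, and insert (7) into (5):

$$\Big(1+s\sum_{i\in B\cup S}\frac{b_i^2}{d_i}\Big)C=s\Big(\sum_{i\in N}b_i(x_{T,i}-x_{C,i})-k\sum_{i\in B\cup S}\frac{b_i(\lambda_0\mp tc_i)}{d_i}\Big),$$

with the minus sign on $B$ and the plus sign on $S$. The coefficient of $C$ is at least one in the one-factor model. In the common-correlation model it equals $(1+(|B\cup S|-1)\rho)/(1-\rho)$, which is positive for $\rho>-1/(n-1)$, the range in which $V$ is invertible. Dividing by it gives the two formulas for $C$ in Liu's appendix.
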